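# Adaptation of the Unrestricted NPMLE for Mixtures of Logistic Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

For mixtures of logistic regressions, Li, Zhang and Bing (2026) obtain fast rates for the nonparametric maximum likelihood estimator (NPMLE) over a sieve whose radius is matched to the unknown tails of the mixing distribution. We study what happens when the sieve is removed. Suppose that the coefficient vectors stay away from the origin and from mutually opposite directions, and that the covariates are Gaussian. We prove that the unrestricted NPMLE then attains the minimax rate, up to a subpolynomial factor, over all weak-moment classes simultaneously. For a light-tailed mixing distribution with a density, its squared error is

$$n^{-1}\exp\{\Theta((\log n)^{2/3})\}.$$

For covariate tails $e^{-|x|^q}$ with $q\ge2$, the power $2/3$ becomes $q/(q+1)$. For bounded covariates, the loss relative to $n^{-1}$ is polynomial.

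Without the restriction on the coefficients, adaptation can fail completely. For Gaussian and lognormal mixing distributions the squared error is $n^{-d/(2d-1)+o(1)}$, which is the worst-case rate. The upper bounds rest on a tail-transfer inequality for logistic mixtures, proved with the Radon transform and the prime number theorem.

## 1 Introduction

A mixture of logistic regressions describes binary responses from a population whose members have different coefficient vectors. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X_i\sim P_X$ on $\mathbb R^d$ and $\mathbb P(Y_i=1\mid X_i=x)=p^*(x)$, where

$$p^*=p_{G^*},\qquad p_G(x)=\int\sigma(x^\top\beta)\,dG(\beta),\qquad \sigma(u)=\frac1{1+e^{-u}}. \tag{1}$$

When $x$ is the difference between the features of two alternatives, this is the binary mixed logit model, or a Bradley–Terry model with heterogeneous raters. The log-likelihood is

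$$\ell_n(G)=\frac1n\sum_{i=1}^n\big\{Y_i\log p_G(X_i)+(1-Y_i)\log(1-p_G(X_i))\big\}.$$

Its supremum need not be attained. We therefore call $\widehat G$ an *unrestricted NPMLE*, and write $\widehat p=p_{\widehat G}$, if

$$\ell_n(\widehat G)\ \ge\ \sup_{G\in\mathcal P(\mathbb R^d)}\ell_n(G)-\frac1n. \tag{2}$$

Much of the appeal of the NPMLE of Kiefer and Wolfowitz (1956) is that it needs no tuning. In Gaussian location mixtures it adapts to the tails of the mixing distribution (Zhang, 2009; Saha and Guntuboyina, 2020). Recent work gives its sharp risk under sub-Gaussian tails (Wang and Li, 2026) and shows that it adapts locally (Han, Martínez León and Qian, 2026). On a known compact parameter set it also adapts to finite mixtures (Zhang and Volgushev, 2026; Han, Shen and Wu, 2026).

Less is known for binary responses. Ichimura and Thompson (1998) and Gu and Koenker (2022) prove consistency in the related threshold model. For model (1), the closest work is Li, Zhang and Bing (2026). They maximize $\ell_n$ over distributions on $\mathcal B_r=\{\beta:|\beta|\le r\}$. Up to logarithms, their squared error bound is $n^{-1}$ for light tails and $n^{-2p/(2p+d)}$ under a weak $p$-th moment. In each case $r$ is chosen from the tails of $G^*$. They single out this dependence as a substantive difference from the Gaussian theory, since binary responses do not directly reveal how far the mass of $G^*$ extends.

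This paper asks whether the likelihood can find that scale by itself, and at what cost.

### 1.1 Contributions

**A tail-transfer inequality.** Theorem 1 shows that if $G^*$ is carried by a one-sided cone, then any $G$ with $p_G$ close to $p^*$ inherits the tails of $G^*$. The denoising bound of Li, Zhang and Bing (2026, Appendix E.2) also passes from regression functions to mixing distributions, but it needs a finite $G^*$ and a competitor in a fixed ball. Theorem 1 needs neither.

**Adaptation without a sieve.** Theorem 2 is an oracle inequality for the estimator (2). On a one-sided cone, with unbounded covariates and a weak $p$-th moment, it gives the rate $n^{-(2p+d)/(2p+2d-1)+o(1)}$. This exponent is minimax (Proposition 1). For every $p$, it improves polynomially on the bound for the tuned sieve.

**Lower bounds for the NPMLE itself.** Theorem 3 bounds the error from below at each fixed $G^*$ in several large classes. It shows that the subpolynomial factor in Theorem 2 is really incurred, and it identifies settings in which omitting the sieve costs a power of $n$.

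## 2 Estimation error of the unrestricted NPMLE

The dimension $d\ge2$ is fixed, and $\|f\|^2=P_Xf^2$. "With high probability" means with probability tending to one, simultaneously for all $\widehat G$ satisfying (2). We assume throughout that $P_X$ has a density $f_X$ of one of two types, for some constant $a_0\ge1$.

- **Unbounded design.** For some $q\in[2,\infty)$, $a_0^{-1}e^{-a_0|x|^q}\le f_X(x)\le a_0e^{-|x|^q/a_0}$. We set $\alpha=q/(q+1)$. Every nondegenerate Gaussian design qualifies, with $\alpha=2/3$.
- **Bounded design.** $P_X$ is supported on $\mathcal B_{R_X}$, $f_X\le a_0$, and $f_X\ge1/a_0$ on $\mathcal B_{r_X}$, where $0<r_X\le R_X$.

### 2.1 A tail-transfer inequality for logistic mixtures

A *one-sided cone* is a set

$$\mathcal C=\{\beta:\ |\beta|\ge r_0,\ \beta/|\beta|\in S\}, \tag{3}$$

where $r_0>0$ and $S\subset\mathbb S^{d-1}$ is nonempty and closed with $S\cap(-S)=\varnothing$. For example, any compact subset of an open half-space $\{v^\top\beta>0\}$ lies in such a set. The condition on $S$ is a separated form of the identification condition of Gautier and Le Pennec (2018). The estimator does not use $\mathcal C$.

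**Theorem 1.** *Let $\mathcal C$ be a one-sided cone. There are constants $L_0,C$, depending only on $d$ and $\mathcal C$, such that the following holds. Let $m\ge L\ge L_0$, $r\ge1$ and $A=\exp\{C(L+m/L)\}$. Then, for all $G,H\in\mathcal P(\mathbb R^d)$,*

$$G(\mathcal B_{Ar}^c)\ \le\ C\big\{1-H(\mathcal C\cap\mathcal B_r)+e^{-m}\big\}+A\,r^{d/2}\Big\{\int_{\mathcal B_L}(p_G-p_H)^2\,dx\Big\}^{1/2}. \tag{4}$$

The proof is in Appendix A.

### 2.2 Upper bounds and adaptation

Define

$$\epsilon_{\rm or}(G^*)=\inf_{r\ge1}\Big\{\frac{r^{d-1}}n+\frac{1-G^*(\mathcal C\cap\mathcal B_r)}{\sqrt{nr}}\Big\}.$$

**Theorem 2.** *Let $G^*\in\mathcal P(\mathbb R^d)$ and let $\mathcal C$ be any one-sided cone. With high probability:*

1. *Under the unbounded design, $\|\widehat p-p^*\|^2\le e^{C(\log n)^\alpha}\epsilon_{\rm or}(G^*)$.*
2. *Under the bounded design, $\|\widehat p-p^*\|^2\le n^{C/r_X}\epsilon_{\rm or}(G^*)$, where $C$ depends only on $d$ and $\mathcal C$.*
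3. *Under either design, $\|\widehat p-p^*\|^2\le n^{-d/(2d-1)+o(1)}$.*

*For fixed $r_*$, these statements are uniform over all $G^*$ with $G^*(\mathcal B_{r_*})\ge1/2$.*

The proof is in Appendix B. The exponent in part 3 is the one predicted by classical entropy bounds for convex hulls (Ball and Pajor, 1990; van de Geer, 1996). Parts 1 and 2 are the new content.

For $p>0$ and $\mu_0\ge r_0$, let $\mathcal G_p$ be the set of $G$ such that $G(\mathcal C)=1$ and $G(\mathcal B_r^c)\le(\mu_0/r)^p$ for all $r>0$. Taking $r=n^{1/(2p+2d-1)}$ gives the following.

**Corollary 1.** *Under the unbounded design, for every $p>0$, with high probability uniformly over $G^*\in\mathcal G_p$,*

$$\|\widehat p-p^*\|^2\le n^{-\frac{2p+d}{2p+2d-1}}\,e^{C(\log n)^\alpha}.$$

No estimator improves this exponent, even if it knows $\mathcal C$, $p$ and $\mu_0$.

**Proposition 1.** *Suppose that $S$ has nonempty interior. Under either design, there is $c>0$ such that, for large $n$,*

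$$\inf_{\widetilde p}\ \sup_{G^*\in\mathcal G_p}\mathbb P\Big\{\|\widetilde p-p^*\|^2\ge c\,n^{-\frac{2p+d}{2p+2d-1}}\Big\}\ge\frac18 .$$

The proof is in Appendix D.

### 2.3 Lower bounds and exact rates

For a measure $\nu$, write $\check\nu(E)=\nu(-E)$. Let $G^*_{\rm ac}$ be the absolutely continuous part of $G^*$, and let $\nu^*$ be its image under $\beta\mapsto\beta/|\beta|$.

**Theorem 3.** *Fix $G^*\in\mathcal P(\mathbb R^d)$. There is $c>0$ such that the following hold with high probability.*

1. *Suppose $G^*_{\rm ac}\ne0$. Under the unbounded design, $\|\widehat p-p^*\|^2\ge n^{-1}e^{c(\log n)^\alpha}$. Under the bounded design, $\|\widehat p-p^*\|^2\ge n^{-1+c/(1+R_X)}$, where $c$ depends only on $G^*$.*
2. *If $\nu^*$ and $\check\nu^*$ are not mutually singular, then under either design $\|\widehat p-p^*\|^2\ge n^{-1+c}$.*
3. *Suppose that $G^*$ and $\check G^*$ are not mutually singular, or that $G^*(\mathcal B_\delta)\ge\exp(-\delta^{-1/2})$ for all small $\delta>0$. Then under either design $\|\widehat p-p^*\|^2=n^{-d/(2d-1)+o(1)}$.*

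The proof is in Appendix C. The first condition in part 3 covers all nondegenerate Gaussian mixing distributions, and the second covers all nondegenerate lognormal ones.

Combining part 1 with Theorem 2 at $r=(\log n)^{2/\gamma}$ gives matching bounds.

**Corollary 2.** *Suppose that $G^*$ is carried by a one-sided cone, that $G^*_{\rm ac}\ne0$, and that $\int e^{a|\beta|^\gamma}dG^*<\infty$ for some $a,\gamma>0$. Under the unbounded design, with high probability,*

$$\frac{\exp\{c(\log n)^{q/(q+1)}\}}n\ \le\ \|\widehat p-p^*\|^2\ \le\ \frac{\exp\{C(\log n)^{q/(q+1)}\}}n .$$

*If $P_X$ is uniform on $\mathcal B_L$ with $L\ge1$, the squared error lies between $n^{-1+c/L}$ and $n^{-1+C/L}$ with high probability, where $c,C>0$ do not depend on $L$.*

**Table 1.** Squared error of the unrestricted NPMLE under a Gaussian design.

| Mixing distribution | Squared error |
|---|---|
| One-sided, light tails, with a density | $n^{-1}\exp\{\Theta((\log n)^{2/3})\}$ |
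| One-sided, weak $p$-th moment (worst case) | $n^{-(2p+d)/(2p+2d-1)+o(1)}$ |
| Density charging opposite directions | at least $n^{-1+c}$ |
| Gaussian or lognormal | $n^{-d/(2d-1)+o(1)}$ |

**Remark 1 (Comparison with the sieve and with Gaussian location mixtures).** For light tails, the tuned sieve of Li, Zhang and Bing has error $n^{-1}$ up to a power of $\log n$. By Theorem 3, the unrestricted NPMLE never achieves this when $G^*$ has a density. In Gaussian location mixtures it does, and there the fitted atoms are confined to the convex hull of the data. Here the only obstacle to distant atoms is that the fit has total mass one, so the error depends on how much of that mass is needed to reproduce $p^*$.

**Remark 2 (Scope).** The covariates have a density, so there is no intercept. We do not match the constants $c$ and $C$ in Corollary 2. We also do not determine the rate in the intermediate cases, such as part 2 of Theorem 3.

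### 2.4 Discussion of the proof techniques

Put $t(u)=2\sigma(u)-1=\tanh(u/2)$ and $t_\beta(x)=t(x^\top\beta)$. Linear functionals of $2p_G-1$ have the form $\int K\,dG$, where $K(\beta)=\int t_\beta\,g\,dx$ is odd. Both halves of the paper ask how large $g$ must be if $|K|\le1$ and $K$ is nearly one under $G^*$. Such functions are the dual certificates of the super-resolution literature (de Castro and Gamboa, 2012; Candès and Fernandez-Granda, 2014). Here they must be nearly constant on a set of positive measure, and controlled on all of $\mathbb R^d$.

**Upper bounds.** We first build a certificate for the rational kernel $4u/(u^2+\pi^2)$. Accuracy $e^{-m}$ with $g$ supported on $\mathcal B_L$ costs a factor $e^{C(L+m/L)}$. We then pass to the kernel $t$ by Möbius inversion. Truncating that inversion creates an error at distant $\beta$, which the prime number theorem keeps small. Finally, comparing Lebesgue measure with $P_X$ on $\mathcal B_L$ costs $e^{CL^q}$. Balancing $m/L$ against $L^q$ at $m=\log n$ produces the power $q/(q+1)$.

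Möbius inversion of kernels of this type is known in physics (Chen, 1990), and the role of the prime number theorem parallels its role in Lambert summability (Wiener, 1932). The complex domain implicit in Lemmas A.1 and A.2 is the crown of hyperbolic space (Akhiezer and Gindikin, 1990), although we need none of that theory.

**Lower bounds.** Along each ray a certificate is analytic, nearly one on a set of positive length, and zero at the origin. Propagation of smallness then forces a cost of the same order. By duality, $p^*$ can be approximated with some mass left over. If $\widehat p$ were too close to $p^*$, using that mass to fit the noise would increase the likelihood and contradict (2).

## A Proof of the tail-transfer inequality

Constants in this section depend only on $d$ and $\mathcal C$, and $L_0$ is taken sufficiently large. Enlarging $\mathcal C$ strengthens (4), so we may assume $r_0\le1$. In all appendices, $du$ denotes the uniform probability measure on the unit sphere.

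### A.1 Preliminaries on the slit plane and two inversion formulas

Fix a smooth probability density $b$ compactly supported in $(1/2,1)$, and write $\bar K(\beta)=\int K(s\beta)b(s)\,ds$. Set

$$y=\frac\pi L,\qquad \mathcal D=\mathbb C\setminus\{iv:v\in\mathbb R,\ |v|\ge y\},\qquad h(z)=\sqrt{z^2+y^2},\qquad\rho(u)=\frac{4u}{u^2+\pi^2}.$$

The domain $\mathcal D$ is star-shaped about zero.

**Lemma A.1.** *The function $h$ is holomorphic on $\mathcal D$, with $\Re h>0$. If $\gamma_1,\gamma_2\in\mathbb R$ and $|\gamma_1|\le1$, then $\gamma_1z+\gamma_2h(z)\in\mathcal D$ for all $z\in\mathcal D$.*

*Proof.* The map $z=y\sinh(a+i\vartheta)$ sends the strip $|\vartheta|<\pi/2$ conformally onto $\mathcal D$, and $h(z)=y\cosh(a+i\vartheta)$. This gives the first claim.

Next, $\gamma_1z+\gamma_2h(z)=y(U\cos\vartheta+iU'\sin\vartheta)$, where $U=\gamma_1\sinh a+\gamma_2\cosh a$ and $U'=\gamma_1\cosh a+\gamma_2\sinh a$. We have $U'^2-U^2=\gamma_1^2-\gamma_2^2\le1$. If the real part vanishes, then $U=0$, so the imaginary part has modulus less than $y$. ∎

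**Lemma A.2.** *Let $d\ge3$ be odd, and let $K:\mathbb R^d\to\mathbb R$ be odd and smooth. Suppose that, for every unit vector $u$ and every $v\perp u$, the function $z\mapsto K(zu+h(z)v)$ extends holomorphically from $\mathbb R$ to $\mathcal D$, with modulus at most*

$$N\big(1+|h(z)|\sqrt{1+|v|^2}\big)^{-d-1}.$$

*Then $\bar K(\beta)=\int\rho(x^\top\beta)g(x)\,dx$ for a function $g$ supported on $\mathcal B_L$ with $|g|\le CN$.*

*Proof.* After a change of variables, the Radon transform of $K$ is

$$F_0(u,z)=\int_{u^\perp}K(zu+v)\,dv=h(z)^{d-1}\int_{u^\perp}K(zu+h(z)v)\,dv.$$

By Vitali's theorem, the extensions depend continuously on $(u,v)$. The last integral therefore extends $F_0(u,\cdot)$ holomorphically to $\mathcal D$. It is odd in $z$, and

$$|F_0(u,z)|\le N\int_{u^\perp}\big(1+\sqrt{|h(z)|^2+|v|^2}\big)^{-d-1}dv\le CN(1+|z|)^{-2}.$$

The Radon transform of $\bar K$ is $\int s^{1-d}F_0(u,sz)b(s)\,ds$. Let $F$ be its derivative of order $d-1$ in $z$. Integration by parts gives

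$$F(u,z)=z^{1-d}\int F_0(u,sz)\,b^{(d-1)}(s)\,ds,\qquad |F(u,z)|\le CN|z|^{1-d}(1+|z|)^{-2}. \tag{A.1}$$

Since $F(u,\cdot)$ is also holomorphic at zero, it is bounded on $\mathcal D$. It is odd and real on $\mathbb R$, so $\Re F(u,iv)=0$ for $|v|<y$. Poisson's formula in the right half-plane gives, for $z>0$,

$$F(u,z)=\frac2\pi\int_y^\infty\frac{z}{z^2+v^2}\,\Re F(u,iv+0)\,dv=\frac12\int_0^L\rho(\varrho z)\,\Re F\Big(u,\frac{i\pi}\varrho+0\Big)\frac{d\varrho}\varrho .$$

By oddness this holds for all real $z$.

In odd dimension, Radon's inversion formula applies to smooth functions that are $O(|\beta|^{-d-1})$ (Helgason, 1999, Chapter I, Theorem 3.1). It states that $\bar K(\beta)=c_d\int F(u,u^\top\beta)\,du$. In polar coordinates this is the desired representation, with

$$g(x)=c_d'\,|x|^{-d}\,\Re F\big(x/|x|,\ i\pi/|x|+0\big)\,\mathbf 1\{|x|\le L\}.$$

By (A.1), $|g(x)|\le CN|x|^{-1}(1+|x|^{-1})^{-2}\le CN$. ∎

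The kernels $t$ and $\rho$ are related by the partial fraction expansion

$$t(u)=\sum_{j\ge1,\ j\ \rm odd}\frac{\rho(u/j)}j. \tag{A.2}$$

**Lemma A.3.** *There is a function $\lambda$ on $(0,1)$ such that*

$$|\lambda(\tau)|\le\frac C{\tau\log^4(2/\tau)},\qquad\int_0^1t(\tau u)\lambda(\tau)\,d\tau=\int\rho(su)b(s)\,ds\quad(u\in\mathbb R).$$

*Proof.* Let $\mu$ be the Möbius function, and put $\lambda(\tau)=\sum_{j\ \rm odd}\mu(j)b(j\tau)$. Möbius inversion of (A.2) gives $\rho(u)=\sum_{j\ \rm odd}\mu(j)t(u/j)/j$. Termwise integration then proves the identity. All interchanges are justified by $|t(u)|,|\rho(u)|\le|u|$.

The prime number theorem with its classical error term gives $\mathsf M(x):=\sum_{j\le x}\mu(j)=O(xe^{-c\sqrt{\log x}})$ (Montgomery and Vaughan, 2007, Section 6.2). The sum over odd $j\le x$ equals $\mathsf M_o(x)=\sum_{i\ge0}\mathsf M(x/2^i)$, so $|\mathsf M_o(x)|\le Cx/\log^4(4x)$ for $x\ge1/2$. Partial summation gives $\lambda(\tau)=-\int\mathsf M_o(s/\tau)b'(s)\,ds$, which proves the bound. ∎

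### A.2 Construction of two building blocks

Choose $\Delta\in(0,1/4)$ such that $-\theta^\top\theta'\le1-3\Delta$ for all $\theta,\theta'\in S$. Choose finitely many $\theta_j\in S$ such that $\max_j\theta_j^\top\theta\ge1-\Delta$ for all $\theta\in S$. Put

$$\kappa=\frac{\Delta r_0}8,\qquad M=\frac{2m}\kappa,\qquad J=\lceil m/L\rceil,\qquad\Gamma=e^{2L},\qquad k=d+2 .$$

Let $\mathcal C'$ be the set (3) with $r_0/4$ in place of $r_0$. For a function $F$ on the right half-plane, write $F[\beta]=F(h(|\beta|))$.

**Two smoothed steps.** For $z\in\mathcal D$ and $\Re w>0$, define

$$\Phi(z)=\frac12+\frac1Z\int_0^z\frac{e^{-Mh(v)}}{(1+h(v))^2}\,dv,\qquad V(w)=\frac1{Z'}\int_y^w\Big(\frac{v-y}{v+y}\Big)^J\frac{e^{-Mv}}{(1+v)^2}\,dv .$$

The constants $Z,Z'$ are chosen so that $\Phi(+\infty)=V(+\infty)=1$. Thus $\Phi$ and $V$ are distribution functions on $\mathbb R$ and $[y,\infty)$, respectively.

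Restricting the normalizing integrals to $[-y,y]$ and $[2y,3y]$, and using $My\le CJ$, gives $Z,Z'\ge yC^{-J}$. On their complex domains, both integrands have modulus at most $2/(1+|v|^2)$. Integrating along segments, we obtain

$$|\Phi|,\ |V|\le LC^J,\qquad 1-\Phi(\kappa),\ 1-V(\kappa)\le LC^Je^{-2m}\le e^{-m}. \tag{A.3}$$

Since $h(|\beta|)-y\le|\beta|$, we also have $V[\beta]\le(y/Z')(|\beta|/2y)^J$ for $|\beta|\le y$. Hence $V[\beta]\le\min\{1,(CL|\beta|)^J\}$ for all $\beta$.

**The angular factor.** Put $a_j(\beta)=\theta_j^\top\beta-(1-2\Delta)h(|\beta|)$ and

$$\Psi(\beta)=\prod_j\{1-\Phi(a_j(-\beta))\}-\prod_j\{1-\Phi(a_j(\beta))\}.$$

Then $\Psi$ is odd and $|\Psi|\le1$. For $\beta\in\mathcal C'$ and $y\le\kappa$, we have $\max_ja_j(\beta)\ge\Delta|\beta|-y\ge\kappa$ and $\max_ja_j(-\beta)\le-\kappa$. Since $\Phi(-\kappa)=1-\Phi(\kappa)$, (A.3) gives

$$\Psi(\beta)\ge1-Ce^{-m},\qquad V[\beta]\ge1-e^{-m}\qquad(\beta\in\mathcal C'). \tag{A.4}$$

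**The radial factor.** For $\Re w>0$, define

$$Q(w)=c_*\frac{(w-y)^J}{(w+\Gamma)^{J+k}},\qquad\chi(w)=\int_y^w\frac{v\,Q(v)}{v^2-y^2}\,dv,$$

with $c_*$ chosen so that $\chi(+\infty)=1$. By the chain rule,

$$\frac d{ds}\chi[s\beta]=\frac{Q[s\beta]}s. \tag{A.5}$$

On $[2J\Gamma,3J\Gamma]$ we have $\{(v-y)/(v+\Gamma)\}^{J-1}\ge e^{-1}$, so $c_*\le C(J\Gamma)^k$. Also, $|\chi'(w)|\le c_*|w+\Gamma|^{-k-1}$ on the half-plane. Integrating along a horizontal ray gives

$$|Q(w)|+|1-\chi(w)|\le C(J\Gamma)^k|w+\Gamma|^{-k}. \tag{A.6}$$

For real $w\ge y$, $Q(w)\le Cx^ke^{-x}\le C$, where $x=J\Gamma/(w+\Gamma)$. Moreover, $Q[\beta]\le(C|\beta|/\Gamma)^J$, and by (A.5) the same bound holds for $\chi[\beta]$. For a suitable $\Gamma_1=CJ\Gamma$, it follows that

$$\chi[\beta]\le e^{-m}\ \text{ if }|\beta|\le1,\qquad\chi[\beta]\ge\tfrac12\ \text{ if }|\beta|\ge\Gamma_1. \tag{A.7}$$

**The building blocks.** Define

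$$K_0(\beta)=\Psi(\beta)V[\beta](1-\chi[\beta]),\qquad K_1(\beta)=\Psi(\beta)Q[\beta].$$

The bounds above give, for some $C_1\ge1$,

$$|K_i(\beta)|\le C\min\big\{(C_1L|\beta|)^J,\ 1,\ \Gamma_1/|\beta|\big\}. \tag{A.8}$$

Suppose first that $d$ is odd. At $\beta=zu+h(z)v$ with $v\perp u$, we have $h(|\beta|)=h(z)\sqrt{1+|v|^2}$. Therefore $a_j(\pm\beta)=\gamma_1z+\gamma_2h(z)$ with real $\gamma_2$ and $\gamma_1=\pm\theta_j^\top u$. By Lemma A.1, (A.3) and (A.6), both $K_i$ satisfy the hypothesis of Lemma A.2 with $N\le e^{C(L+m/L)}$.

If $d$ is even, define $K_i$ on $\mathbb R^{d+1}$ by the same formulas, padding each $\theta_j$ with a zero. Lemma A.2 applies there because $k=d+2$. We then set $\beta_{d+1}=0$ and integrate out $x_{d+1}$.

In both cases there are functions $g_i$ supported on $\mathcal B_L\subset\mathbb R^d$ such that

$$\bar K_i(\beta)=\int\rho(x^\top\beta)g_i(x)\,dx,\qquad\|g_i\|_{L^2(dx)}\le e^{C(L+m/L)}. \tag{A.9}$$

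### A.3 Proof of Theorem 1

**Step 1: an ideal certificate.** Define

$$K^\sharp(\beta)=K_0(\beta)+\int_{1/r}^1K_1(s\beta)\frac{ds}s .$$

By (A.5), $|K^\sharp(\beta)|\le1-\chi[\beta/r]$, and

$$1-K^\sharp(\beta)=(1-\Psi(\beta)V[\beta])(1-\chi[\beta])+\chi[\beta/r]+\int_{1/r}^1(1-\Psi(s\beta))Q[s\beta]\frac{ds}s .$$

Let $\beta\in\mathcal C'\cap\mathcal B_r$. By (A.4) and (A.7), the first two terms are at most $Ce^{-m}$. So is the integral: use (A.4) where $s|\beta|\ge r_0/4$, and use (A.5) and (A.7) elsewhere.

Let $K^\flat$ be obtained from $K^\sharp$ by applying the averaging $K\mapsto\bar K$ twice. This involves dilations in $[1/4,1]$ only. Hence

$$|K^\flat|\le1,\qquad K^\flat\ge1-Ce^{-m}\ \text{ on }\mathcal C\cap\mathcal B_r,\qquad K^\flat\le\tfrac12\ \text{ outside }\mathcal B_{4r\Gamma_1}. \tag{A.10}$$

**Step 2: passing to the logistic kernel.** Put $T_i(\beta)=\int t_\beta\,g_i\,dx$. Extend $\lambda$ by zero on $[1,\infty)$, and let $\lambda_r(\tau)=\tau^{-1}\int_\tau^{r\tau}\lambda(v)\,dv$. Lemma A.3, (A.9) and Fubini's theorem give

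$$K^\flat(\beta)=\int_0^1\{T_0(\tau\beta)\lambda(\tau)+T_1(\tau\beta)\lambda_r(\tau)\}\,d\tau. \tag{A.11}$$

Set $\Lambda=4C_1L\Gamma_1e^L$ and $\tau_0=1/(r\Lambda)$. Let $K$ be the part of (A.11) over $[\tau_0,1]$. Then $K(\beta)=\int t_\beta\,g\,dx$, where

$$g(x)=\int_{\tau_0}^1\tau^{-d}\{g_0(x/\tau)\lambda(\tau)+g_1(x/\tau)\lambda_r(\tau)\}\,d\tau .$$

This function is supported on $\mathcal B_L$. Since $|\lambda(\tau)|+|\lambda_r(\tau)|\le C/\tau$, Minkowski's inequality gives

$$\|g\|_{L^2(dx)}\le C\tau_0^{-d/2}\max_i\|g_i\|_{L^2(dx)}\le e^{C(L+m/L)}r^{d/2}. \tag{A.12}$$

**Step 3: the truncation error.** By (A.2), $T_i(\beta)=\sum_{j\ \rm odd}\bar K_i(\beta/j)/j$. Split this sum at $j=|\beta|/\Gamma_1$ and $j=C_1L|\beta|$, and apply (A.8). We obtain

$$|T_i|\le C\log\Lambda,\qquad|T_i(\beta)|\le C(C_1L|\beta|)^J .$$

The bound in Lemma A.3 gives $|\lambda_r(\tau)|\le C/\{\tau\log^3(2/(r\tau))\}$ for $\tau<1/r$. Thus

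$$\int_0^{\tau_0}(|\lambda|+|\lambda_r|)\,d\tau\le\frac C{\log^2\Lambda}.$$

It follows that $|K-K^\flat|\le C/\log\Lambda\le1/4$ everywhere. If $|\beta|\le4r\Gamma_1$ and $\tau\le\tau_0$, then $C_1L|\tau\beta|\le e^{-L}$. Hence $|K-K^\flat|\le Ce^{-LJ}\le Ce^{-m}$ on $\mathcal B_{4r\Gamma_1}$.

**Step 4: conclusion.** Combining Step 3 with (A.10) gives

$$\int K\,dG\le1+Ce^{-m}-\tfrac14G(\mathcal B_{4r\Gamma_1}^c),\qquad\int K\,dH\ge1-Ce^{-m}-3\{1-H(\mathcal C\cap\mathcal B_r)\}.$$

Finally, $\int K\,d(H-G)=2\int g\,(p_H-p_G)\,dx$. The Cauchy–Schwarz inequality, (A.12) and the bound $4\Gamma_1\le e^{C(L+m/L)}$ prove (4). ∎

## B Proofs of the upper bounds

### B.1 Preliminaries

Write $a_n\lessapprox b_n$ if $a_n\le e^{C\sqrt{\log n}}b_n$ for some $C$ and all large $n$. For random quantities, this is required to hold with high probability. By Markov's inequality, it then follows from the same bound on the mean absolute value. Write $a_n\lll b_n$ if $e^{C\sqrt{\log n}}a_n/b_n\to0$ for every $C$.

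Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical measure, and put $\|f\|_n^2=P_nf^2$. Under either design, the densities of $X/|X|$ and of $\theta^\top X$ for $|\theta|=1$ are uniformly bounded. We will also use

$$|t(w)|\le3|w|/|\Re w|\qquad(\Re w\ne0). \tag{B.1}$$

This is immediate for $|w|\le1$, and otherwise follows from $|t(w)|\le\coth(|\Re w|/2)$.

Choose $T=C\sqrt{\log n}$ with $P_X(\mathcal B_T^c)\le n^{-3}$. Let $\Omega_n$ be the event that all $X_i$ lie in $\mathcal B_T$, and put

$$\xi=\frac{Y-p^*(X)}{p^*(X)\{1-p^*(X)\}}\mathbf 1\{|X|\le T\}.$$

Then $\mathbb E(\xi\mid X)=0$. On $\mathcal B_T$ we have $1\le|\xi|\le B_n:=4e^{r_*T}\lessapprox1$. On $\Omega_n$, with $f=p_G-p^*$,

$$\ell_n(G)-\ell_n(G^*)=P_n\log(1+\xi f). \tag{B.2}$$

Let $\mathcal F(\epsilon)$ be the set of functions $f=p_G-p^*$ with $\|f\|\le\epsilon$. With independent Rademacher signs $\varepsilon_i$, define

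$$W(\epsilon)^2=\mathbb E\sup_{f\in\mathcal F(\epsilon)}|P_n\varepsilon f|^2.$$

Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12) give, for each fixed $\phi(x,y)$ with $|\phi|\le1$,

$$\mathbb E\sup_{\mathcal F(\epsilon)}|(P_n-P)\phi f|^2\le4W(\epsilon)^2,\qquad\mathbb E\sup_{\mathcal F(\epsilon)}|(P_n-P)f^2|\le8W(\epsilon). \tag{B.3}$$

### B.2 Local complexity and localization

**Lemma B.1.** *Let $1\le R\le n$ and $\eta=\sup\{G(\mathcal B_R^c):\|p_G-p^*\|\le\epsilon\}$. Then*

$$W(\epsilon)\lessapprox\epsilon\sqrt{\frac{R^{d-1}}n}+\frac{R^{d-1}}n+\frac\eta{\sqrt{nR}} .$$

*Proof.* We first construct a linear space $\mathcal V$ of dimension $D\lessapprox R^{d-1}$ that approximates every $t_\beta$ with $|\beta|\le R$ to within $1/n$, uniformly on $\mathcal B_T$. On $\mathcal B_{n^{-2}}$ the zero function suffices. Cover the rest of $\mathcal B_T$ by $O(\log n)$ shells $\{x=\varrho u:\varrho_0<\varrho\le2\varrho_0\}$.

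By (B.1), for real $s$ the function $\varrho\mapsto t(\varrho s)$ is bounded by an absolute constant on the complex disc $|\varrho-3\varrho_0/2|\le\varrho_0$. On $[\varrho_0,2\varrho_0]$ it is therefore within $C2^{-k}$ of a polynomial of degree less than $k$. Let $\mathcal I$ be interpolation in $\varrho$ at $k=\lceil3\log n\rceil$ Chebyshev nodes. Its operator norm is at most $Ck$.

There is a polynomial $\pi_0$ of degree at most $CRT\log n$ with $|t-\pi_0|\le n^{-2}$ on $[-RT,RT]$ (Li, Zhang and Bing, 2026, Appendix A.2). On the shell,

$$|t(\varrho u^\top\beta)-\mathcal I\pi_0(\varrho u^\top\beta)|\le Ck(2^{-k}+n^{-2})\le1/n .$$

The approximant has degree less than $k$ in $\varrho$, and is a spherical polynomial of degree at most $CRT\log n$ in $u$. This gives $\mathcal V$.

Now condition on a design in $\Omega_n$, and let $\Pi$ be the projection onto $\mathcal V$ in $L^2(P_n)$. If $\beta=|\beta|\theta$ and $|\beta|>R$, then $|t_\beta-t_{R\theta}|\le2e^{-R|\theta^\top x|}$. Hence $\varsigma:=\sup_\beta\|(I-\Pi)t_\beta\|_n$ satisfies

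$$\varsigma^2\le C\sup_\theta P_n\{|\theta^\top X|\le(\log n)/R\}+Cn^{-2}.$$

Slabs form a VC class, so the expected supremum is at most a constant times the largest slab probability plus $C\log n/n$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Thus $\mathbb E(\varsigma^2\mathbf 1_{\Omega_n})\le C\log n/R$.

The class $\{t_\beta\}$ is VC-subgraph, so it has a $1/n$-net of size $n^C$ in $L^2(P_n)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). The sub-Gaussian maximal inequality gives

$$\mathbb E_\varepsilon\sup_\beta|P_n\varepsilon(I-\Pi)t_\beta|^2\le C\varsigma^2\frac{\log n}n+\frac C{n^2}.$$

For $f=\frac12\int t_\beta\,d(G-G^*)\in\mathcal F(\epsilon)$, both $G$ and $G^*$ give mass at most $\eta$ to $\mathcal B_R^c$. Therefore

$$|P_n\varepsilon f|\le\|\Pi\varepsilon\|_n\|f\|_n+\frac1n+\eta\sup_\beta|P_n\varepsilon(I-\Pi)t_\beta| .$$

We have $\mathbb E_\varepsilon\|\Pi\varepsilon\|_n^2\le D/n$. Together with (B.3) and $\mathbb P(\Omega_n^c)\le n^{-2}$, this yields

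$$W(\epsilon)^2\le C\frac Dn\{\epsilon^2+W(\epsilon)\}+C\frac{\eta^2\log^2n}{nR}+\frac C{n^2}.$$

Solving for $W(\epsilon)$ proves the lemma. ∎

**Lemma B.2.** *Suppose that $v\ge1/n$, $A'\ge1$, and $W(\epsilon)\le A'(\epsilon\sqrt v+v)$ for all $\epsilon>0$. Then $\|\widehat p-p^*\|\lessapprox A'\sqrt v$.*

*Proof.* Suppose $\|\widehat p-p^*\|>\epsilon$. By concavity of $\ell_n$, there is a $G$ on the segment from $G^*$ to $\widehat G$ such that $f=p_G-p^*$ has norm $\epsilon$ and $\ell_n(G)\ge\ell_n(G^*)-1/n$.

For $z>-1$ we have $\log(1+z)\le z-\frac14\min(z^2,1)$. On $\Omega_n$, (B.2) therefore gives $-1/n\le P_n\xi f-\frac14P_nf^2$, and so

$$\frac{\epsilon^2}4\le\frac1n+\sup_{\mathcal F(\epsilon)}|P_n\xi f|+\sup_{\mathcal F(\epsilon)}|(P_n-P)f^2| .$$

By (B.3), this event has probability at most $C\{B_nW(\epsilon)+1/n\}/\epsilon^2$. The bound tends to zero for $\epsilon=A'B_n\sqrt v\log n$. ∎

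### B.3 Proof of Theorem 2

Put $\nu_n=n^{-d/(2d-1)}$. Lemma B.1 with $R=n^{1/(2d-1)}$ and $\eta\le1$ gives $W(\epsilon)\lessapprox\epsilon\sqrt{\nu_n}+\nu_n$. By Lemma B.2, there is a deterministic $\epsilon_n$ such that

$$\epsilon_n^2\lessapprox\nu_n,\qquad W(\epsilon_n)\lessapprox\nu_n,\qquad\widehat p-p^*\in\mathcal F(\epsilon_n)\ \text{ with high probability}. \tag{B.4}$$

This proves part 3.

For part 1, choose $r$ within a factor two of the infimum defining $\epsilon_{\rm or}$, and let $v$ be the value at $r$. Apply Theorem 1 with $H=G^*$, $m=\log n$ and $L=m^{1/(q+1)}$. Then $A\le e^{Cm^\alpha}$, and $f_X\ge e^{-Cm^\alpha}$ on $\mathcal B_L$.

Set $R=Ar$. If $R>n$, then $A^{d-1}v\ge1$ and the claim is trivial. Otherwise, (4) bounds the quantity $\eta$ in Lemma B.1 by

$$\eta\le C\{1-G^*(\mathcal C\cap\mathcal B_r)+n^{-1}\}+e^{Cm^\alpha}r^{d/2}\epsilon .$$

Since $r^{d/2}/\sqrt{nr}=\sqrt{r^{d-1}/n}$ and $\alpha>1/2$, that lemma gives $W(\epsilon)\le e^{Cm^\alpha}(\epsilon\sqrt v+v)$. Lemma B.2 proves part 1.

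Part 2 is trivial for $r_X<L_0$ once $C\ge L_0$. Otherwise, repeat the argument with $L=r_X$, for which $A=e^{Cr_X}n^{C/r_X}$. Factors $n^{o(1)}$ are absorbed by enlarging $C$.

In all three parts, $G^*$ enters the constants only through $B_n$. This proves the uniformity. ∎

## C Proofs of the lower bounds for the NPMLE

### C.1 From certificates to estimation error

Let $s\in(0,1)$ and $\Lambda\ge1$. Call $K(\beta)=P_X(\psi\,t_\beta)$ an *$(s,\Lambda)$-certificate* if

$$\|\psi\|\le\Lambda,\qquad|K|\le1,\qquad\int(1-K)\,dG^*\le s .$$

We use the following fact (see Gautier and Kitamura, 2013). The operator $w\mapsto\int\operatorname{sign}(u^\top\cdot)\,w(u)\,du$ acts on spherical harmonics of odd degree $l$ as multiplication by a scalar $\lambda_l$, and

$$|\lambda_l|\asymp l^{-d/2}. \tag{C.1}$$

**Proposition C.1.** *Let $s=s_n$ and $R=R_n$ satisfy $1\lll R$ and $\nu_n\lll s/\sqrt{nR}$. If there is no $(s,R^{d/2})$-certificate for large $n$, then $R^{d-1}/n\lessapprox\|\widehat p-p^*\|^2$.*

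*Proof.* Put $\delta=sR^{-d/2}$ and $\widehat f=\widehat p-p^*$. We work on $\Omega_n$ and on the event in (B.4).

**Step 1: spare mass.** We claim that there is a $G_0$ such that

$$f_0=p_{(1-s)G_0+s\delta_0}-p^*\quad\text{satisfies}\quad\|f_0\|\le\delta .$$

Otherwise $2p^*-1$ has distance at least $2\delta$ from the convex set $\{(1-s)(2p_G-1)\}$. Separation in $L^2(P_X)$ then gives a unit vector $\psi$ for which $K(\beta)=P_X(\psi t_\beta)$ satisfies

$$\int K\,dG^*-(1-s)\sup K\ge2\delta .$$

In particular, $\sup K\ge2\delta/s$. Since $K$ is odd, $K/\sup K$ is an $(s,R^{d/2})$-certificate, a contradiction.

**Step 2: fitting the noise.** Let $\varphi_1,\dots,\varphi_D$ be an $L^2(du)$-orthonormal basis of the odd spherical harmonics of degree at most $R$, viewed as functions of $x/|x|$. Then $D\asymp R^{d-1}$ and $\sum_j\varphi_j^2\equiv D$.

Put $\omega_n=\delta\sqrt{D/n}\asymp s/\sqrt{nR}$. The hypotheses imply that $R\le n^{1/(2d-1)}$ for large $n$, and hence that $D/n\le C\nu_n$. They therefore give

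$$\nu_n\lll\omega_n,\qquad\delta/\sqrt n\lll\omega_n,\qquad\nu_n\le C\delta^2,\qquad D^2\le Cn. \tag{C.2}$$

Let $\zeta_j=P_n\xi\varphi_j$, and expand $|\zeta|^2$ as a double sum over the observations. The diagonal terms contribute at least $D/n$. The off-diagonal terms form a degenerate U-statistic with second moment at most $CB_n^4D/n^2$. Since $1\lll D$, we have $|\zeta|^2\ge D/(2n)$ with high probability.

Put $\varphi=\sum_j\zeta_j\varphi_j/|\zeta|$, so that $P_n\xi\varphi=|\zeta|$ and $\|\varphi\|\le C$. Also $\|\varphi\|_n\lessapprox1$, because

$$\mathbb E\sum_{j,k}\{(P_n-P)\varphi_j\varphi_k\}^2\le D^2/n\le C.$$

By (C.1), for a constant $c_0>0$ there is a function $w$ with $\int w^2du\le1$ such that

$$f':=f_0+c_0\delta\varphi=f_0+\frac s2\int\operatorname{sign}(u^\top\cdot)\,w(u)\,du. \tag{C.3}$$

The function $p^*+f'$ is a pointwise limit of logistic mixtures. To see this, move mass $s|w(u)|\,du$ from the atom at zero to $z\operatorname{sign}(w(u))\,u$, and let $z\to\infty$.

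**Step 3: perturbing the maximizer.** Put $U=\xi f'-\xi\widehat f-\xi^2f'\widehat f$. At each observation, $1+\xi f'\ge0$ and $1+\xi\widehat f>0$, so

$$\frac{1+\xi f'}{1+\xi\widehat f}\ \ge\ (1+\xi f')(1-\xi\widehat f)=1+U .$$

Let $\gamma=1/(\delta\sqrt n)$. By (C.2), $\gamma$ is polynomially small in $n$, so $\gamma|U|\le3\gamma B_n^2\le1/2$. Compare $\widehat p$ with $(1-\gamma)\widehat p+\gamma(p^*+f')$ in (2). This gives

$$\frac1n\ge P_n\log(1+\gamma U)\ge\gamma P_nU-\gamma^2P_nU^2 .$$

We have $\|f'\|_n\lessapprox\delta$. By (B.3) and (B.4), $\|\widehat f\|_n^2\lessapprox\nu_n\le C\delta^2$. Thus $P_nU^2\lessapprox\delta^2$, and

$$P_nU\le\frac1{n\gamma}+\gamma P_nU^2\lessapprox\frac\delta{\sqrt n}. \tag{C.4}$$

**Step 4: a lower bound for $P_nU$.** Since $|P_n\xi f_0|\lessapprox\delta/\sqrt n$, Step 2 gives $P_n\xi f'\ge c_0\omega_n/2$. By (B.3) and (B.4), $|P_n\xi\widehat f|\lessapprox\nu_n$.

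For the last term, let $\mathcal E(\phi)=\sup_{f\in\mathcal F(\epsilon_n)}|(P_n-P)\xi^2\phi f|$. By (C.3), the Cauchy–Schwarz inequality and (B.3),

$$|(P_n-P)\xi^2f'\widehat f|\le\mathcal E(f_0)+\Big\{\int\mathcal E\big(\operatorname{sign}(u^\top\cdot)\big)^2du\Big\}^{1/2}\lessapprox\nu_n .$$

Finally, $|P\xi^2f'\widehat f|\le CB_n^2\delta\|\widehat f\|$. Combining these bounds with (C.2) and (C.4) gives $c_0\omega_n/4\le CB_n^2\delta\|\widehat f\|$. Hence $\sqrt{D/n}\lessapprox\|\widehat f\|$. ∎

### C.2 Lower bounds on the norm of a certificate

We need a standard form of the two-constants theorem.

**Lemma C.2.** *Let $F$ be holomorphic on the unit disc, with $|F|\le1$. Suppose that $|F|\le\epsilon$ on a compact set $I\subset[-\varrho,\varrho]$ of length at least $\kappa>0$, where $\varrho<1$. Then $|F(z)|\le\epsilon^{c(1-|z|)}$, with $c=c(\kappa,\varrho)>0$.*

*Proof.* Assume $\epsilon<1$. The potential

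$$u(z)=\int_I\log\Big|\frac{1-xz}{z-x}\Big|\,dx$$

is continuous, harmonic off $I$, zero on the unit circle, and at most an absolute constant $C$. Its integrand is at least $(1-|z|^2)(1-x^2)/8$. The maximum principle on the complement of $I$ gives $\log|F|\le(u/C)\log\epsilon$. ∎

Given an $(s,\Lambda)$-certificate and a unit vector $\theta$, write

$$k(z)=P_X\{\psi\,t(z\theta^\top X)\},\qquad k_L(z)=P_X\{\psi\,t(z\theta^\top X)\mathbf 1_{|X|\le L}\}.$$

By (B.1), $k$ is holomorphic on $\Re z>0$, where $|k(z)|\le3\Lambda|z|/\Re z$. The function $k_L$ is holomorphic on $|z|\le3/L$, where $|k_L|\le C\Lambda$, and $k_L(0)=0$. On the real line,

$$|k-k_L|\le\Lambda\,P_X(\mathcal B_L^c)^{1/2}. \tag{C.5}$$

**Lemma C.3.** *Suppose that an $(s,\Lambda)$-certificate exists.*

1. *If $G^*_{\rm ac}\ne0$, there are $c,C,L_1>0$, depending only on $G^*$, such that for all $L\ge L_1$,*
$$1\le C\Lambda L\,\{s^{c/L}+P_X(\mathcal B_L^c)^{1/2}\}^c.$$
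2. *If $\nu^*$ and $\check\nu^*$ are not mutually singular, then $\Lambda\ge c\,s^{-c}$ for small $s$.*
3. *In all cases, $s\ge(G^*\wedge\check G^*)(\mathbb R^d)$. If $\Lambda\le n$ and $n$ is large, then also $s\ge\frac12G^*(\mathcal B_{c(\log n)^{-3/2}})$.*

*Proof.* **Part 1.** Choose a set $E$ of positive volume, inside an annulus $0<r_1\le|\beta|\le r_2$, on which the density of $G^*_{\rm ac}$ is bounded below. For a set of directions of positive measure, $E_\theta=\{z>0:z\theta\in E\}$ has length at least $c$.

Since $1-K\ge0$, integration in polar coordinates shows that one such direction satisfies $\int_{E_\theta}(1-k)\,dz\le Cs$. By Markov's inequality, $|1-k|\le Cs$ on a compact subset of $[r_1,r_2]$ of length at least $c/2$.

Apply Lemma C.2 on the disc with center $r_2$ and radius $r_2-1/(2L)$, where $|1-k|\le C\Lambda L$. For $L\ge L_1:=1+2/r_1$, this gives

$$|1-k(z)|\le C\Lambda L\,s^{c/L},\qquad1/L\le z\le r_2. \tag{C.6}$$

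By (C.5), on $[1/L,2/L]$ we have

$$|1-k_L|\le C\Lambda L\{s^{c/L}+P_X(\mathcal B_L^c)^{1/2}\}.$$

Apply Lemma C.2 to $(1-k_L)/(C\Lambda L)$ on $|z|<3/L$, and evaluate at zero.

**Part 2.** In this case $E$ can be chosen so that both $E_\theta$ and $E_{-\theta}$ have length at least $c$ for a set of directions of positive measure. For one of these directions, the integrals of $1-K$ over both sections are at most $Cs$.

The section on the ray through $\theta$ gives (C.6). For small $s$, the other section contains a point $-z\theta$ with $z\in[r_1,r_2]$ and $K(-z\theta)\ge0$. By oddness, $k(z)\le0$. Now (C.6) with $L=L_1$ gives $1\le C\Lambda s^c$.

**Part 3.** The measure $G^*\wedge\check G^*$ is symmetric, so $K$ integrates to zero against it. This gives the first claim.

For the second, take $L=T$. By (C.5), $|k-k_T|\le n^{-1/2}$ on $\mathbb R$. The Taylor polynomial of $k_T$ of degree $C\log n$ is then within $1/10$ of $k$ on $[-1/T,1/T]$. It vanishes at zero and has modulus at most $2$ on this interval.

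By Bernstein's inequality, its derivative is at most $CT\log n$ in modulus on the middle half of the interval. Since $\theta$ is arbitrary, $K\le1/2$ on $\mathcal B_{c(\log n)^{-3/2}}$, and the claim follows. ∎

### C.3 Proof of Theorem 3

For parts 1 and 2, take $s=n^{-1/(8d)}$. The condition $\nu_n\lll s/\sqrt{nR}$ then holds whenever $R\le n^{1/(8d)}$.

Under the unbounded design, Lemma C.3(1) with $L=(\log n)^{1/(q+1)}$ shows that every certificate has $\Lambda\ge e^{c(\log n)^\alpha}$. Under the bounded design, $L=\max(R_X,L_1)$ gives $\Lambda\ge n^{c/(1+R_X)}$ for large $n$. In part 2, Lemma C.3(2) gives $\Lambda\ge n^c$.

We may therefore apply Proposition C.1 with

$$R=e^{c'(\log n)^\alpha},\qquad R=n^{c'/(1+R_X)},\qquad R=n^{c'},$$

respectively, for a small $c'>0$. Since $\alpha>1/2$, each choice satisfies $1\lll R$, and the factor hidden in $\lessapprox$ is absorbed by decreasing $c$.

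For part 3, Lemma C.3(3) shows that, for large $C$ and $n$, there is no $(s,n)$-certificate with $s=\exp\{-C(\log n)^{3/4}\}$. Apply Proposition C.1 with

$$R=n^{1/(2d-1)}\exp\{-(\log n)^{4/5}\},$$

for which $R^{d/2}\le n$. This gives the lower bound, and Theorem 2(3) gives the upper bound. ∎

## D Proof of the minimax lower bound

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Consider laws indexed by $\{-1,1\}^D$. If neighboring laws have Kullback–Leibler divergence at most $1/2$, then every estimator of the index has worst-case expected Hamming loss at least $D/4$.

**Construction.** Fix a spherical cap $S_0\subset S$ and a point $\beta_0\in\mathcal C$ with $|\beta_0|=r_0$. For large $R$, choose $D\asymp R^{d-1}$ smooth functions $w_j$ with disjoint supports of diameter at most $1/R$ in $S_0$, such that

$$\int w_j\,du=0,\qquad|w_j|\le1,\qquad\int w_j^2\,du\asymp R^{1-d},\qquad\int|\nabla w_j|^2du\le CR^2\int w_j^2\,du .$$

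For $\omega\in\{-1,1\}^D$, let $U_\omega$ have density proportional to $\mathbf 1_{S_0}+\sum_j\omega_jw_j$. Put $R'=C_2R$, where $C_2$ is a large constant, and $\eta=(\mu_0/R')^p\le1/2$. Then

$$G_\omega=(1-\eta)\delta_{\beta_0}+\eta\,\mathrm{Law}(R'U_\omega)$$

belongs to $\mathcal G_p$. Write $p_\omega=p_{G_\omega}$.

**Separation.** Let $w=\sum_j(\omega_j-\omega'_j)w_j$. For $\varrho>0$ and $|v|=1$,

$$(p_\omega-p_{\omega'})(\varrho v)=c\,\eta\int t(R'\varrho\,u^\top v)\,w(u)\,du .$$

Since $w(u)w(-u)=0$, the odd harmonics carry half of $\int w^2du$. By the gradient bound, there is a constant $C_3$ such that the odd degrees $l\le C_3R$ carry at least a quarter.

By the Funk–Hecke formula, the kernel $t(z\,u^\top v)$ has eigenvalues

$$\lambda_l(z)=c_d\int_{-1}^1t(zx)P_l(x)(1-x^2)^{(d-3)/2}dx .$$

Here $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$. It satisfies $|P_l(x)|\le C(l\sqrt{1-x^2})^{1-d/2}$ (Szegő, 1975, Section 7.33). As $|t(zx)-\operatorname{sign}x|\le2e^{-z|x|}$, we obtain

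$$|\lambda_l(z)-\lambda_l|\le Cl^{1-d/2}/z.$$

Restrict $\varrho$ to a fixed shell on which $f_X$ is bounded below. For $C_2$ large, (C.1) gives $|\lambda_l(R'\varrho)|\ge cR^{-d/2}$ for all odd $l\le C_3R$. Therefore

$$\|p_\omega-p_{\omega'}\|^2\ge c\,\eta^2R^{1-2d}\,\mathrm{Ham}(\omega,\omega'). \tag{D.1}$$

**Neighboring laws.** We have $p_\omega(x)\{1-p_\omega(x)\}\ge ce^{-r_0|x|}$. The divergence for one observation is thus at most $C\int(p_\omega-p_{\omega'})^2dP'$, where $dP'=e^{r_0|x|}dP_X$.

The finite measure $P'$ also has bounded angular and one-dimensional marginal densities. Comparing $t_{R'u}$ and $t_{R'u'}$ with the corresponding sign functions gives

$$\int(t_{R'u}-t_{R'u'})^2dP'\le C/R\qquad\text{when }|u-u'|\le1/R .$$

Each $w_j$ has mean zero and $\int|w_j|\,du\le CR^{1-d}$. By Minkowski's inequality, neighboring $n$-sample laws therefore have divergence at most $Cn\eta^2R^{1-2d}$.

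**Conclusion.** Take $R=(C_4n)^{1/(2p+2d-1)}$, with $C_4$ so large that this divergence is at most $1/2$. Given $\widetilde p$, let $\widetilde\omega$ minimize $\|\widetilde p-p_\omega\|$. By Assouad's lemma, for some $\omega$ the Hamming loss of $\widetilde\omega$ is at least $D/8$ with probability at least $1/8$. On that event, (D.1) gives

$$\|\widetilde p-p_\omega\|^2\ge\tfrac14\|p_{\widetilde\omega}-p_\omega\|^2\ge c\,\eta^2R^{-d}\asymp n^{-\frac{2p+d}{2p+2d-1}} .$$

This proves Proposition 1. ∎
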